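# The Price of the Link Function in Wavelet Smoothing of Poisson Counts

Claude

*Autonomous unpublished manuscript*

The $l_1$-penalized likelihood estimator of Sardy, Antoniadis, and Tseng penalizes the wavelet coefficients of a transform of the Poisson intensity, called the link. Its authors favor the identity link over the log-link. We ask what this choice costs in mean squared error. We consider $N$ counts on a one-dimensional grid, step intensities with values in $[\varepsilon,1]$, $\varepsilon\le1/2$, and of order $\log N$ jumps, and the power links $\mu^\alpha$, $0\le\alpha\le1$, where $\alpha=0$ stands for the logarithm. With Haar wavelets and the best level-dependent smoothing parameters, the worst-case risk is $N^{-1}\min\{\varepsilon^{-\alpha},N^{\alpha/(2+\alpha)}\}$ up to logarithmic factors. With a single parameter it is $N^{-1}\min\{\varepsilon^{-2\alpha},N^{\alpha/(1+\alpha)}\}$. The lower bounds extend to every Daubechies basis whose coarsest wavelets do not cover the whole grid, and they hold even if the parameters are chosen with knowledge of the intensity. Without a positive background, the identity link is therefore limited to $N^{-2/3}$, or to $N^{-1/2}$ with a single parameter. The log-link is the only member of the family that reaches $N^{-1}$ up to logarithms.

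**Key Words:** Box–Cox link; Karush–Kuhn–Tucker conditions; Lower bound; Penalized likelihood; Photon-limited data; Spatial adaptation.

## 1. INTRODUCTION

Donoho and Johnstone (1994) showed that wavelet thresholding in Gaussian noise performs almost as well as an oracle who knows which coefficients matter. A step function, for instance, is recovered from $N$ observations with mean squared error $N^{-1}$, up to logarithms. Thresholding rules have since been developed for Poisson data (Kolaczyk 1999), and they can mimic the oracle without any lower bound on the intensity (Reynaud-Bouret and Rivoirard 2010).

Sardy, Antoniadis, and Tseng (2004) took a different route. They kept the $l_1$ penalty that underlies soft thresholding and replaced least squares by the negative log-likelihood. Their estimator requires a link function, and three candidates stand out for Poisson counts:

- The log-link is canonical and needs no constraint, but it makes the wavelet model multiplicative.
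- The identity link expands the intensity itself, under a positivity constraint. Sardy et al. (2004) recommended it for this reason, with smoothing parameters proportional to $2^{j/2}$ at level $j$. It is also used in photon-limited imaging (Harmany, Marcia, and Willett 2012).
- The square root link makes the null distribution of the score asymptotically free of the intensity (Sardy, van Cutsem, and van de Geer 2026).

Step functions are sparse under all three links, so modeling considerations cannot separate the links on such signals. This article asks whether the risk does.

Existing theory mostly provides upper bounds. For the canonical link, van de Geer (2008) and Ivanoff, Picard, and Rivoirard (2016) proved oracle inequalities in excess risk or Kullback–Leibler loss, with fast rates under margin or restricted eigenvalue conditions. Sadhanala, Bassett, Sharpnack, and McDonald (2022) studied trend filtering penalties and stressed the difficulty caused by a vanishing variance. The closest work on the identity link is that of Rohban, Motamedvaziri, and Saligrama (2015), who treated $l_1$-constrained likelihood with nonnegative coefficients. Their upper bound is minimax when the intensities are all comparable, and it deteriorates when some are small. Spitzer, Baldassari, Debarnot, and Dokmanić (2026) showed in a diagonal model that the unpenalized Poisson likelihood can have a large squared error at low dose. These results do not say whether a well-tuned wavelet penalty must suffer from low counts.

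We show that it must, for every convex power link except the logarithm, when the smoothing parameter is constant within each resolution level. On one-dimensional step functions we determine the loss up to logarithmic factors. It is a power of the ratio of the highest to the lowest intensity, until it saturates at a power of $N$. The lower bound covers a general class of compactly supported orthonormal wavelets, and Haar wavelets attain it. Lower bounds valid for all tuning parameters are known for least squares with correlated designs (Zhang, Wainwright, and Jordan 2017; Bellec 2018). As in Bellec's work, we oppose the bias caused by a large penalty to the noise admitted by a small one. Here the design is orthonormal, and the conflict is created by the link.

Section 2 defines the estimator and gives its optimality conditions. Section 3 states the lower bound. Section 4 gives smoothing parameters that attain it, and Section 5 discusses the scope of the results. The proofs are in the appendixes.

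## 2. $l_1$-PENALIZED LIKELIHOOD WITH A POWER LINK

### 2.1 THE ESTIMATOR

We observe independent counts $s_n\sim\mathrm{Poisson}(\mu_n)$ at $N=2^{J+1}$ points arranged on a circle. We write $L=\log N$, and $\|\cdot\|$ for the Euclidean norm. Functions and products of vectors act componentwise.

Fix a coarsest level $j_0$. The orthonormal basis consists of $2^{j_0}$ approximation vectors, which form the columns of $\Phi_0$, and fine-scale wavelets $\psi_I$ indexed by $I=(j,k)$, with $j_0\le j\le J$ and $0\le k<2^j$. Put $\ell_I=\ell_j=N2^{-j}$. We assume that there are an integer $A<2^{j_0}$ and a constant $B$, both independent of $N$, with the following properties.

- **(W1)** The wavelet $\psi_{j,k}$ sums to zero and is supported in an arc $D_{j,k}$ of $A\ell_j$ points. The wavelet and its arc are the translates of $\psi_{j,0}$ and $D_{j,0}$ by $k\ell_j$.
- **(W2)** We have $|\psi_I|\le B\ell_I^{-1/2}$, and the entries of $\Phi_0$ are bounded by $B\ell_{j_0}^{-1/2}$.
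- **(W3)** Some partial sum of $\psi_I$ along $D_I$ has modulus at least $\ell_I^{1/2}/B$.

The Haar basis satisfies these conditions with $A=1$. The Daubechies wavelets and symmlets with filter length $F$ satisfy them with $A=F-1$, provided $2^{j_0}\ge F$. Indeed, their entries are inner products of a continuous, compactly supported wavelet or scaling function with the finest scaling functions (Daubechies 1992). This gives (W2). After rescaling, the entries of $\psi_I$ converge uniformly to the mother wavelet as $\ell_I\to\infty$, which gives (W3). The symmlet of order 4 with $j_0=3$, used in the simulation of Sardy et al. (2004), is covered.

The power links are $g(\mu)=\mu^\alpha/\alpha$ for $0<\alpha\le1$, and $g(\mu)=\log\mu$ for $\alpha=0$. These are exactly the Box–Cox links for which the Poisson negative log-likelihood is convex in $\eta=g(\mu)$ for every count. Given parameters $\lambda_I=\lambda_j\ge0$, the estimate $\hat\mu$ is any solution of

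$$
\min_{\mu}\ \sum_n(\mu_n-s_n\log\mu_n)+\sum_I\lambda_I\,|\langle g(\mu),\psi_I\rangle| . \tag{2.1}
$$

For $\alpha>0$ the minimum is over $\mu\ge0$, with $0\log0=0$, and it is attained. For $\alpha=0$ we use only Haar wavelets and positive parameters. The problem then splits over the $2^{j_0}$ coarsest blocks. It has a solution on each block containing a count, and we set $\hat\mu=0$ on the other blocks.

### 2.2 OPTIMALITY CONDITIONS

Write $\hat\eta=g(\hat\mu)$, $\hat\gamma_I=\langle\hat\eta,\psi_I\rangle$, and $w_n=\hat\mu_n^{1-\alpha}$, with $0^0=1$. The Karush–Kuhn–Tucker conditions provide a dual vector $y$ such that

$$
\Phi_0'y=0,\qquad |\langle y,\psi_I\rangle|\le\lambda_I,\qquad \langle y,\psi_I\rangle\,\hat\gamma_I=\lambda_I|\hat\gamma_I|, \tag{2.2}
$$

and

$$
y_n=\frac{s_n-\hat\mu_n}{\hat\mu_n^{\alpha}}\ \text{ if }\hat\mu_n>0,\qquad s_n=0\text{ and }y_n\ge-w_n\ \text{ if }\hat\mu_n=0. \tag{2.3}
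$$

Constants lie in the range of $\Phi_0$, so $\sum_ny_n=0$. Moreover $y+w\ge0$. For $\alpha>0$ we have $y_n\hat\eta_n=(s_n-\hat\mu_n)/\alpha$ at every point. Hence, for all $\alpha$,

$$
\sum_n\hat\mu_n=\sum_ns_n-\alpha\sum_I\lambda_I|\hat\gamma_I| . \tag{2.4}
$$

## 3. A LOWER BOUND FOR ALL SMOOTHING PARAMETERS

For $0\le\varepsilon\le1/2$, let $\mathcal S(K,\varepsilon)$ be the set of intensities in $[\varepsilon,1]^N$ with at most $K$ jumps. We distinguish two kinds of tuning by an index $p$. The set $\Lambda_1$ contains all level-dependent sequences $(\lambda_j)$, and $\Lambda_2$ contains the constant sequences. Define

$$
d=\max\{\varepsilon,\ N^{-1/(2+p\alpha)}\},\qquad \omega=d^{-p\alpha}=\min\{\varepsilon^{-p\alpha},\ N^{p\alpha/(2+p\alpha)}\}. \tag{3.1}
$$

Up to logarithms, $\omega$ will be the factor by which the link inflates the risk.

**Theorem 1.** *Let $0<\alpha\le1$ and $p\in\{1,2\}$, and let the basis satisfy (W1)–(W3). Suppose that $\varepsilon=\varepsilon_N$ is such that $\omega\ge L^{10}$. For all large $N$ there is a strictly positive intensity $\mu\in\mathcal S(3\log_2N,\varepsilon)$ with the following property. With probability tending to one, every solution of (2.1), simultaneously for all $\lambda\in\Lambda_p$, satisfies*

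$$
\frac1N\|\hat\mu-\mu\|^2>\frac{\omega}{NL^{10}} .
$$

Appendix A contains the proof. Because the bound is simultaneous in $\lambda$, it applies to the universal rule, to cross-validation, and to an oracle who sees both $s$ and $\mu$. The failure is not due to a poor model. Both $\mu$ and $g(\mu)$ have only $O(L^2)$ nonzero fine-scale coefficients.

A heuristic reading of (2.3) explains the exponents. Near intensity $\mu$, the penalty acts like a threshold $\lambda_j\mu^\alpha$. Suppose that the total squared error is at most $\Delta$. Jumps in a bright region then force $\lambda_j\lesssim\Delta^{1/2}$ at all scales $\ell_j\gtrsim\Delta$. At scale $\ell_j\approx\Delta$, a single count produces a coefficient of order $\Delta^{-1/2}$. This exceeds the threshold in a dim region of intensity $\delta$ once $\delta^\alpha\lesssim1/\Delta$. The fit should then fail throughout that region, at a cost $N\delta^2$. Equating this cost with $\Delta$ gives $\Delta=N^{\alpha/(2+\alpha)}$. With a single parameter the same comparison is made at the finest scale, and it gives $N^{\alpha/(1+\alpha)}$.

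The main difficulty in the proof is that $y$ is not controlled by $\hat\mu-\mu$. It contains the multipliers of the positivity constraint, and these can be large on a small set.

## 4. SMOOTHING PARAMETERS THAT ATTAIN THE BOUND

This section uses Haar wavelets. We identify $I$ with its dyadic support, and we write $\bar s_P$ and $\bar y_P$ for averages over an interval $P$. The upper bounds rest on a deterministic maximum principle.

**Proposition 1.** *Use Haar wavelets and let $0\le\alpha\le1$. Let $P$ be a dyadic interval of at most $\ell_{j_0}$ points, and put $H=\max_P\hat\mu$.*

*(a) We have $\bar s_P\le H+H^\alpha\bar y_P$, with equality if $\hat\mu$ is constant on $P$.*

*(b) If $\hat\mu$ is not constant on $P$, then $|\langle s,\psi_I\rangle|\ge\lambda_IH^\alpha$ for some $I\subseteq P$.*

For the log-link, the height $H$ drops out of (b). This yields an oracle inequality in terms of the coefficients of $\mu$ itself, although the penalty acts on $\log\mu$.

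**Proposition 2.** *Use Haar wavelets, $\alpha=0$, and positive parameters. Suppose that $|\langle s-\mu,\psi_I\rangle|\le\lambda_I/2$ for all $I$. Let $\mathcal T$ be the set of those $I$ that contain some $I'$ with $|\langle\mu,\psi_{I'}\rangle|\ge\lambda_{I'}/2$. Then*

$$
\|\hat\mu-\mu\|^2\le\|\Phi_0'(s-\mu)\|^2+\frac94\sum_{I\in\mathcal T}\lambda_I^2+\sum_{I\notin\mathcal T}\langle\mu,\psi_I\rangle^2 .
$$

No lower bound on $\mu$ is needed. A related phenomenon is known for one-dimensional total variation penalties, where the canonical likelihood and least squares give the same fitted means (Dümbgen and Kovac 2009; Sadhanala et al. 2022).

**Theorem 2.** *Use Haar wavelets with $j_0$ fixed. The following bounds hold for all large $N$ and all $K\ge0$, with $C$ depending only on $\alpha$ and $j_0$.*

*(a) Let $0\le\alpha\le1$ and $p\in\{1,2\}$. Put $u=400Ld^{-\alpha}$ and $\lambda_j=\max\{u\ell_j^{-1/2},u^{p/2}\}$. Then $\lambda\in\Lambda_p$ and*

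$$
\sup_{\mu\in\mathcal S(K,\varepsilon)}\frac1N\mathrm E\|\hat\mu-\mu\|^2\le C(K+1)L^{1+p}\,\frac{\omega}{N}.
$$

*(b) Let $\alpha=1$ and $\lambda_j=2^{j/2}N^{-1/6}L$. Then*

$$
\sup_{\mu\in\mathcal S(K,0)}\frac1N\mathrm E\|\hat\mu-\mu\|^2\le C(K+1)L^2N^{-2/3}.
$$

Appendix B proves the two propositions and the theorem. We have not optimized the constants. Part (b) shows that, for the identity link without a background, the scaling $2^{j/2}$ of Sardy et al. (2004) attains the best possible exponent when it is given a suitable multiplier.

**Corollary.** *Use Haar wavelets with fixed $j_0\ge1$. Let $0\le\alpha\le1$, $0\le\varepsilon\le1/2$, and $p\in\{1,2\}$. For all large $N$,*

$$
\frac{c\,\omega}{NL^{10}}\ \le\ \inf_{\hat\lambda}\ \sup_{\mu\in\mathcal S(3\log_2N,\varepsilon)}\frac1N\mathrm E\|\hat\mu-\mu\|^2\ \le\ \frac{C\,\omega L^{2+p}}{N},
$$

*where the infimum is over all data-driven rules with values in $\Lambda_p$. For $\alpha>0$, the lower bound holds for every basis satisfying (W1)–(W3).*

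If $\omega\ge L^{10}$, the lower bound follows from Theorem 1. Otherwise it follows from the bound $c/N$, which every estimator obeys because the constant intensities $1/2$ and $1/2+N^{-1/2}$ cannot be tested consistently against each other. Table 1 lists the rates for $\varepsilon=0$.

Table 1. Best Worst-Case Mean Squared Error on $\mathcal S(3\log_2N,0)$ With Haar Wavelets, up to Logarithmic Factors

| Link | Single parameter | Level-dependent parameters |
|---|---|---|
| identity | $N^{-1/2}$ | $N^{-2/3}$ |
| square root | $N^{-2/3}$ | $N^{-4/5}$ |
| power $\alpha$ | $N^{-1/(1+\alpha)}$ | $N^{-2/(2+\alpha)}$ |
| logarithm | $N^{-1}$ | $N^{-1}$ |

## 5. CONCLUSION

For step intensities, the link determines how the penalized likelihood estimator copes with contrast. With level-dependent parameters, the identity link multiplies the ideal risk by $1/\varepsilon$, up to logarithms, until the risk reaches $N^{-2/3}$. With a single parameter the factor is $1/\varepsilon^2$, until the risk reaches $N^{-1/2}$. In Gaussian noise these two limits are the minimax rate and the linear minimax rate over a whole ball of functions of bounded variation (Donoho and Johnstone 1998). The log-link with Haar wavelets pays no such factor. Under squared error, this reverses the preference for the identity link on signals of high contrast.

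The results have several limits. They are asymptotic, the powers of $\log N$ do not match, and the unfavorable intensity depends on $N$, the link, and the basis. The upper bounds are for Haar wavelets only, and we do not know whether the log-link remains nearly ideal with smoother wavelets. The lower bound does not cover overcomplete dictionaries, or weights that vary with location within a level, such as those used by Ivanoff et al. (2016) with the log-link. It does show that any successful reweighting of a noncanonical power link in these bases must vary with location.

## APPENDIXES

Throughout, $N$ is large. The positive constants $c$ and $C$ depend only on $\alpha$, $A$, $B$, and $j_0$.

## A. PROOF OF THEOREM 1

### A.1 LOCALIZATION

Each point lies in at most $A$ arcs $D_I$ of a given level. By (W2), for $1\le R\le N$ and any vector $f$,

$$
\Big|f-\sum_{\ell_I<R}\langle f,\psi_I\rangle\psi_I\Big|\le CR^{-1/2}\|f\|\quad\text{pointwise}. \tag{A.1}
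$$

We use exponential cutoffs, as in weighted energy estimates for elliptic equations. Given an arc $Q$ and $0<\rho\le N$, set

$$
\chi_n=\big(e^{-\mathrm{dist}(n,Q)/\rho}-N^{-2}\big)_+,\qquad S=\{\chi>0\}=\{n:\mathrm{dist}(n,Q)<2\rho L\}.
$$

The function $\chi$ is $1/\rho$-Lipschitz, and $\chi\ge1/2$ on $Q$. Define

$$
Mf=\sum_I\chi_I\langle f,\psi_I\rangle\psi_I,\qquad \chi_I=\min_{D_I}\chi .
$$

**Lemma 1.** *The vector $Mf$ is supported in $S$, and $\|Mf\|\le\|f1_S\|$. Pointwise,*

$$
|Mf-\chi f|\le C\rho^{-1/2}\|f1_S\|\,(\chi+N^{-2}),\qquad |Mf|\le CL\,\chi\,\big(\max_Sf-\min_Sf\big).
$$

*Proof.* If $\chi_I>0$, then $D_I\subseteq S$. This gives the first two claims, and it allows us to assume that $f$ vanishes outside $S$. We have

$$
\chi f-Mf=\chi\,\Phi_0\Phi_0'f+\sum_I(\chi-\chi_I)\langle f,\psi_I\rangle\psi_I .
$$

For $n\in D_I$, the inequality $e^{-x}\ge1-x$ gives

$$
0\le\chi_n-\chi_I\le(\chi_n+N^{-2})\min\{1,A\ell_I/\rho\}.
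$$

The first pointwise bound now follows from (W2), because $\sum_j\min\{1,A\ell_j/\rho\}\ell_j^{-1/2}\le C\rho^{-1/2}$. For the second, note that $\chi_I\le\chi_n$ on $D_I$. Also, by the zero sum, $|\langle f,\psi_I\rangle|\le(A\ell_I)^{1/2}(\max_Sf-\min_Sf)$ when $D_I\subseteq S$. Summing over the $O(L)$ levels completes the proof. ∎

By (2.2), every such cutoff satisfies

$$
\langle y,M\hat\eta\rangle=\sum_I\chi_I\lambda_I|\hat\gamma_I|\ge0. \tag{A.2}
$$

### A.2 THE INTENSITY AND A LIKELY EVENT

Since $A<2^{j_0}$, there is an arc of $\ell_{j_0}/2$ points at distance more than $\ell_{j_0}/4$ from $D_{j_0,0}$. Cut it into nearly equal *plateaus*, one for each $\delta\in\{1/2,1/4,\dots\}$ with $\delta\ge d$, and set $\mu=\delta$ on the corresponding plateau. As $d\ge N^{-1/2}$, each plateau has at least $cN/L$ points.

Let $U$ be the rest of the circle. Every arc of $(A+1)\ell_j$ points contains some $D_{j,k}$. We can therefore choose, at each level $j$, an index $I_j$ with $D_{I_j}\subseteq D_{j_0,0}$. By (W3), there is an arc $G_j\subseteq D_{I_j}$ with $|\langle1_{G_j},\psi_{I_j}\rangle|\ge\ell_j^{1/2}/B$. On $U$, define $\eta=g(\mu)$ by

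$$
\eta=g(1/2)+\sum_jt_j1_{G_j},\qquad 0\le t_j\le L^{-3}.
$$

If the $t_j$ were independent and uniform, the inequality

$$
|\langle\eta,\psi_{I_j}\rangle|\ge\ell_j^{1/2}/(4BL^4) \tag{A.3}
$$

would fail at a given level with probability at most $1/(2L)$. There are fewer than $2L$ levels, so we can fix the $t_j$ such that (A.3) holds for all $j$. Then $\mu\in\mathcal S(3\log_2N,\varepsilon)$. On $U$ we have $1/2\le\mu\le1$, and $\eta$ oscillates by at most $2L^{-2}$.

We use two families of cutoffs.

- For level $j$, take $Q=D_{I_j}$ and $\rho=\ell_j/(8L)$, and call the operator $M_j$. Here $S\subseteq U$ and $|S|\le C\ell_j$. By Lemma 1, $|M_j\eta|\le C\chi/L$.
- For a plateau, take $Q$ to be its middle third, with $m\ge cN/L$ points and at least $m$ plateau points on each side, and take $\rho=m/(2L)$. Here $S$ lies in the plateau, $|S|\le3m$, and $\rho\ge cN/L^2$.

Fix a negative power of two $\kappa$ with $\kappa^\alpha\le1/(2A)$. On a plateau with $\delta\le\kappa/2$, put $R=\kappa/\delta$. Place in $Q$ as many disjoint *windows* as possible, each made of three consecutive arcs of $(A+1)R$ points. There are at least $cm\delta$ of them.

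For a level with $\ell_j\le R$, call a window *$j$-good* if it contains exactly one count, and this count falls at a point $n$ where $|\psi_I(n)|\ge(2A\ell_j)^{-1/2}$ for some $I$ of level $j$ with $D_I$ in the central arc. The central arc contains $R/\ell_j$ disjoint arcs $D_I$. Each has at least $\ell_j/(2B^2)$ such points, by (W2) and $\|\psi_I\|=1$. Hence the windows are $j$-good independently, each with probability at least $\kappa e^{-3(A+1)\kappa}/(2B^2)$.

Put $\xi=(s-\mu)/\mu^\alpha$. Let $\Omega$ be the event on which the following hold.

1. $\max_ns_n\le L$.
2. For every $j$, $|\langle\xi,\psi_{I_j}\rangle|\le L$ and $|\langle\xi,M_j\eta\rangle|\le L\ell_j^{1/2}$.
3. On every plateau, $|\langle s-\delta,\chi\rangle|\le m\delta/L$.
4. On every plateau with $\delta\le\kappa/2$, and for every $j$ with $\ell_j\le\kappa/\delta$, at least $cm\delta$ windows are $j$-good.

The first condition fails with probability at most $N/\lceil L\rceil!$. By Chebyshev's inequality, the second fails with probability $O(1/L)$. The last two fail with probability $O(L^4/N^{1/2})$, since $m\delta\ge cN^{1/2}/L$. Thus $\mathrm P(\Omega)\to1$, and $\Omega$ does not involve $\lambda$.

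Put $\Delta=\omega L^{-10}$, so that $1\le\Delta\le N^{1/2}$. Suppose that, for a sample in $\Omega$ and some $\lambda\in\Lambda_p$, a solution satisfies

$$
\|\hat\mu-\mu\|^2\le\Delta .
$$

We derive a contradiction. All $o(\cdot)$ terms below are uniform in the sample and in $\lambda$.

Write $e=\hat\eta-\eta$. Since $g$ is concave and $g(0)=0$,

$$
|e_n|\le\mu_n^{\alpha-1}|\hat\mu_n-\mu_n|/\alpha. \tag{A.4}
$$

Also $w\le1+\hat\mu$, $\sum_n\hat\mu_n\le2N$, and $\sum_ny_n=0$. Therefore

$$
\|y+w\|_1=\|w\|_1\le3N,\qquad\|y\|_1\le6N. \tag{A.5}
$$

### A.3 THE BRIGHT REGION FORCES SMALL PARAMETERS

We claim that

$$
\lambda_j\le CL\Delta^{1/2}\qquad\text{whenever }\ell_j\ge\Delta L^9. \tag{A.6}
$$

Fix such a level and use its cutoff. By (A.4), $\|e1_S\|\le C\Delta^{1/2}$. This is smaller than the right side of (A.3), so $\hat\gamma_{I_j}\ne0$. By (2.2), $\lambda_j=|\langle y,\psi_{I_j}\rangle|$.

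Let $Z=\{n\in S:\hat\mu_n<1/4\}$. On $S$, decompose

$$
y=\xi+r+\zeta,\qquad \zeta=(y+w)1_Z\ge0 .
$$

Outside $Z$, we have $|r_n|\le CL|\hat\mu_n-\mu_n|$, because $x\mapsto(s_n-x)x^{-\alpha}$ is $CL$-Lipschitz on $[1/4,\infty)$. The same bound holds on $Z$, where $r=-w-\xi$ and $|\hat\mu-\mu|\ge1/4$. Hence $\|r1_S\|\le CL\Delta^{1/2}$.

To control $\zeta$, test against $h=M_j\hat\eta=M_je+M_j\eta$. We have $\|h\|\le C\ell_j^{1/2}$. On $Z$ we have $e\le g(1/4)-g(1/2)<0$. Since $\rho^{-1/2}\|e1_S\|\le CL^{-4}$, Lemma 1 gives $h\le-c\chi+N^{-2}$ on $Z$. By (A.2) and (A.5),

$$
c\langle\zeta,\chi\rangle\le\frac3N+\langle\xi,M_je\rangle+\langle\xi,M_j\eta\rangle+\langle r,h\rangle\le CL(\ell_j\Delta)^{1/2}.
$$

The last step uses condition 2 and $\|\xi1_S\|\le CL\ell_j^{1/2}$. As $\chi\ge1/2$ on $D_{I_j}$, we conclude that

$$
\lambda_j\le|\langle\xi,\psi_{I_j}\rangle|+\|r1_S\|+2B\ell_j^{-1/2}\langle\zeta,\chi\rangle\le CL\Delta^{1/2}.
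$$

This proves (A.6).

### A.4 ONE PLATEAU CARRIES LITTLE PENALTY

Define

$$
b=\min_j\max\{\lambda_j\ell_j^{1/2},\ \ell_j^\alpha\},
$$

and let $j^*$ be a minimizing level. If $p=1$, apply (A.6) at the finest level with $\ell_j\ge\Delta L^9$ to get $b\le C\Delta L^9$. If $p=2$, then (A.6) bounds the common parameter, and the level with $\ell_j=2$ gives $b\le CL\Delta^{1/2}$. In both cases $b\le Cd^{-\alpha}/L$.

Let $R$ be the smallest power of two with $R^\alpha\ge b$, and put $\delta=\kappa/R$. Then $R\ge\ell_{j^*}\ge2$ and $d\le\delta\le\kappa/2$, so there is a plateau of height $\delta$. By construction,

$$
\lambda_{j^*}\ell_{j^*}^{1/2}\le\kappa^\alpha\delta^{-\alpha},\qquad \lambda_j\ell_j^{1/2}\ge b\ge c\,\delta^{-\alpha}\ \text{ if }\ell_j<R. \tag{A.7}
$$

Moreover $Nd^2\ge\omega$, which gives

$$
\Delta\le N\delta^2L^{-10}. \tag{A.8}
$$

From now on, use the cutoff of this plateau. We claim that

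$$
\Pi:=\sum_I\chi_I\lambda_I|\hat\gamma_I|=o(m\delta). \tag{A.9}
$$

First we bound $\langle y,\chi\rangle$ by expanding $\chi$ in the basis. The approximation vectors contribute nothing, and $|\langle\chi,\psi_I\rangle|\le C\ell_I^{3/2}/\rho$. By (2.2) and (A.6), the levels with $\ell_j\ge\Delta L^9$ contribute at most $CL\Delta^{1/2}N^{3/2}/\rho$. The remaining part of the expansion has supremum norm at most $C\Delta L^9/\rho$, and we pair it with $\|y\|_1\le6N$. Using $\Delta\le N^{1/2}$ and (A.8), we obtain

$$
|\langle y,\chi\rangle|\le CL^3(N\Delta)^{1/2}+C\Delta L^{11}\le CN\delta/L^2=o(m\delta).
$$

Next, $|\langle\hat\mu-\delta,\chi\rangle|\le(3m\Delta)^{1/2}=o(m\delta)$. Together with condition 3 and the identity $y\hat\eta=(s-\hat\mu)/\alpha$, this gives

$$
\alpha\langle y,\chi e\rangle=\langle s-\hat\mu,\chi\rangle-\delta^\alpha\langle y,\chi\rangle=o(m\delta).
$$

Finally, $|y|\le y+2w$ and $\delta^\alpha w\le\delta+\hat\mu$. Hence $\delta^\alpha\langle|y|,\chi+N^{-2}\rangle\le Cm\delta$. By (A.4) and (A.8), we also have $\rho^{-1/2}\|e1_S\|\le C\delta^\alpha L^{-4}$. Since $\eta$ is constant on $S$, we have $M\eta=0$. Therefore (A.2) and Lemma 1 yield

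$$
\Pi=\langle y,Me\rangle\le\langle y,\chi e\rangle+CL^{-4}m\delta=o(m\delta),
$$

which is (A.9).

### A.5 AN ISOLATED COUNT VIOLATES THE DUAL CONSTRAINT

For a window $W$, put

$$
T_W=\sum_{D_I\subseteq W}\lambda_I|\hat\gamma_I|+\delta^{1-2\alpha}\|e1_W\|^2 .
$$

By (A.4), (A.8), and (A.9), $\sum_WT_W\le2\Pi+C\Delta/\delta=o(m\delta)$. At least $cm\delta$ windows are $j^*$-good, so one of them has $T_W=o(1)$.

Apply (A.1) to $f=e1_W$ at a point of the central arc of this window. Every wavelet with $\ell_I<R$ whose arc contains this point has $D_I\subseteq W$, and so $\langle f,\psi_I\rangle=\hat\gamma_I$. By (A.7), on the central arc,

$$
|e|\le B\sum_{D_I\subseteq W,\ \ell_I<R}\ell_I^{-1/2}|\hat\gamma_I|+CR^{-1/2}\|e1_W\|\le C\delta^\alpha\big(T_W+T_W^{1/2}\big)=o(\delta^\alpha).
$$

Thus $\hat\mu=\delta(1+o(1))$ uniformly on the central arc. In particular, the positivity constraint is inactive there.

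Let $n$ and $I$ be the point and the wavelet that make $W$ a $j^*$-good window. By (2.3),

$$
\langle y,\psi_I\rangle=\psi_I(n)\,\hat\mu_n^{-\alpha}-\langle w,\psi_I\rangle .
$$

Since $\psi_I$ sums to zero and $\delta\ell_I\le\kappa$,

$$
\ell_I^{1/2}|\langle w,\psi_I\rangle|=o(\delta^{1-\alpha}\ell_I)=o(\delta^{-\alpha}).
$$

It follows that

$$
\lambda_{j^*}\ell_{j^*}^{1/2}\ge\ell_I^{1/2}|\langle y,\psi_I\rangle|\ge\{(2A)^{-1/2}-o(1)\}\,\delta^{-\alpha}.
$$

This contradicts (A.7), because $\kappa^\alpha\le(2A)^{-1}<(2A)^{-1/2}$. Theorem 1 is proved. ∎

## B. PROOFS OF THE UPPER BOUNDS

### B.1 THE TWO PROPOSITIONS

*Proof of Proposition 1.* If $H=0$, then $s=0$ on $P$ and both sides of (a) vanish. Suppose that $H>0$. The map $x\mapsto(s_n-x)x^{-\alpha}$ is nonincreasing, so (2.3) gives

$$
y_n\ge(s_n-H)H^{-\alpha}\quad\text{on }P,\qquad\text{with equality where }\hat\mu_n=H. \tag{B.1}
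$$

Averaging over $P$ proves (a).

For (b), fix a point of $P$ where $\hat\mu=H$. Let $I$ be the smallest dyadic interval containing it on which $\hat\mu$ is not constant. Then $I\subseteq P$, and $\hat\mu\equiv H$ on one half $I'$ of $I$. On the other half $I''$, we have $\hat\mu\le H$, with strict inequality somewhere. Hence $\sum_{I'}\hat\eta>\sum_{I''}\hat\eta$. By (2.2) and (B.1),

$$
\lambda_I\ell_I^{1/2}=\sum_{I'}y-\sum_{I''}y\le H^{-\alpha}\Big(\sum_{I'}s-\sum_{I''}s\Big).\qquad∎
$$

*Proof of Proposition 2.* Here $y=s-\hat\mu$. By (2.2), $\Phi_0'\hat\mu=\Phi_0's$ and $|\langle\hat\mu-\mu,\psi_I\rangle|\le3\lambda_I/2$ for all $I$. If $I\notin\mathcal T$, then $|\langle s,\psi_{I'}\rangle|<\lambda_{I'}$ for all $I'\subseteq I$. By Proposition 1(b), $\hat\mu$ is constant on $I$, so $\langle\hat\mu,\psi_I\rangle=0$. Parseval's identity completes the proof. ∎

### B.2 PROOF OF THEOREM 2

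In both parts, $\lambda_j=\lambda(\ell_j)$ with $\lambda(\ell)=\max\{u\ell^{-1/2},v\}$. In (a), $v=u^{p/2}\ge u^{1/2}$. In (b), $u=LN^{1/3}$ and $v=0$.

A Poisson variable with mean $a$ deviates from $a$ by more than $(2ax)^{1/2}+x/3$ with probability at most $2e^{-x}$ (Boucheron, Lugosi, and Massart 2013, chap. 2). Take $x=8L$. With probability at least $1-N^{-6}$, every dyadic interval $P$, of length $\ell$ and with $a=\max_P\mu$, satisfies

$$
|\bar s_P-\bar\mu_P|\le4\nu,\qquad \nu:=(aL/\ell)^{1/2}+L/\ell . \tag{B.2}
$$

Applying this to the two halves of an interval gives

$$
|\langle s-\mu,\psi_I\rangle|\le8\{(aL)^{1/2}+L\ell_I^{-1/2}\}\qquad\text{for }I\subseteq P. \tag{B.3}
$$

By (2.4), we always have $\|\hat\mu\|\le\sum_ns_n$. The Cauchy–Schwarz inequality then shows that the exceptional event contributes $O(1/N)$ to $\mathrm E\|\hat\mu-\mu\|^2$. We assume (B.2) from now on.

**The log-link.** For $\alpha=0$, (B.3) gives $|\langle s-\mu,\psi_I\rangle|\le\lambda_I/2$. At each level, at most $K$ intervals contain a jump. Only these can belong to $\mathcal T$ or carry a nonzero coefficient of $\mu$. Proposition 2 gives

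$$
\|\hat\mu-\mu\|^2\le CL+CK(u^2+Lv^2)\le C(K+1)L^{1+p}.
$$

We now suppose that $\alpha>0$.

**Two preliminary bounds.** The mean of $y$ on a coarsest block is zero. Passing from an interval $I$ to one of its halves changes the mean by at most $\lambda_I\ell_I^{-1/2}$. Summing over the ancestors of a dyadic interval $P$ of length $\ell\le\ell_{j_0}$ gives

$$
|\bar y_P|\le3\lambda(\ell)\ell^{-1/2}. \tag{B.4}
$$

We also have $\max_n\hat\mu_n\le C$. To see this, put $t=\max\{u,v^2\}$, and consider a dyadic interval $P$ whose length lies in $[36t,72t)$. Such lengths are below $\ell_{j_0}$ for large $N$. By (B.4), $|\bar y_P|\le1/2$. If $\hat\mu$ is constant on $P$, Proposition 1(a) gives $H\le C+H^\alpha/2$. Otherwise Proposition 1(b) and (B.2) give

$$
H^\alpha\le C\max_{\ell\le72t}\frac{\ell+L}{\max\{u,v\ell^{1/2}\}}\le C.
$$

In both cases $H\le C$.

Now partition the circle into the maximal dyadic intervals of length at most $\ell_{j_0}$ on which $\mu$ is constant. There are at most $C(K+1)L$ such pieces. A piece of length at most $2u$ contributes at most $Cu$ to the squared error. It remains to consider a piece $P$ of length greater than $2u$. Let $a$ be its intensity.

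**Part (a).** Let $\ell=|P|$ and $H=\max_P\hat\mu$. Both $\nu$ and $|\bar y_P|$ are at most $Cv\ell^{-1/2}$. Proposition 1(a) therefore gives

$$
a\le H+Cv\ell^{-1/2}. \tag{B.5}
$$

If $\hat\mu$ is constant on $P$, it gives $|H-a|\le Cv\ell^{-1/2}$, and the piece contributes at most $Cv^2$.

Suppose that $\hat\mu$ is not constant on $P$. We use Proposition 1(b) and (B.3), together with $L/u=d^\alpha/400$ and $a\le a^\alpha$, to obtain

$$
H^\alpha\le8\{(aL/u)^{1/2}+L/u\}\le\tfrac12\max\{a,d\}^\alpha .
$$

Hence $H\le\max\{a,d\}/2$. There are two cases.

- If $a\ge d$, then (B.5) shows that $a$ and $H$ are at most $Cv\ell^{-1/2}$. The piece again contributes at most $Cv^2$.
- If $a<d$, the piece contributes at most $\ell d^2$. This case requires $d>\varepsilon$, and then $Nd^2=\omega$ by (3.1).

Summing over the pieces gives $\|\hat\mu-\mu\|^2\le C(K+1)Lv^2+\omega$. Since $v^2=(400L)^p\omega$, part (a) follows.

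**Part (b).** Here (B.4) bounds the mean of $y$ on a dyadic interval of length $\ell$ by $3u/\ell$. If $\hat\mu$ is constant on $P$, Proposition 1(a) shows that the piece contributes at most $C(L+u^2/|P|)\le Cu$.

Otherwise, bisect $P$ repeatedly. Stop at an interval when $\hat\mu$ is constant on it or its length is less than $2u$. Consider a terminal interval, with length $\ell\ge u$ and maximum $H$, and let $\nu$ be as in (B.2) for this interval. Its parent lies in $P$, and $\hat\mu$ is not constant on the parent. By Proposition 1(b) and (B.3),

$$
H\le C\{(a\ell L)^{1/2}+L\}/u=C\ell\nu/u .
$$

By Proposition 1(a),

$$
a\le4\nu+H(1+3u/\ell)\le C\ell\nu/u .
$$

Solving this inequality for $a$ gives $a\le C\ell L/u^2$, and hence $\nu\le CL/u$.

If $\hat\mu$ is constant on the terminal interval, then $|H-a|\le4\nu+3Hu/\ell\le C\nu$. If it is not, then $\ell<2u$, so both $a$ and $H$ are at most $C\nu$. Thus $|\hat\mu-\mu|\le CL/u$ throughout $P$. Altogether,

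$$
\|\hat\mu-\mu\|^2\le CNL^2/u^2+C(K+1)Lu\le C(K+1)L^2N^{1/3}.\qquad∎
$$
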